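# NEWTONIAN METHODS FOR DEGENERATE PROBLEMS NEED NOT BE ATTRACTED TO CRITICAL MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When the constraints of an optimization problem are degenerate at a solution, the dual iterates of the Newton–Lagrange method and of the linearly constrained Lagrangian method are expected to approach critical multipliers. We show that this is not a general law, already for two equality constraints. First, we construct problems that have critical multipliers, and for which both methods converge from an open set of starting points to a multiplier satisfying the second-order sufficient condition. The primal convergence is superlinear. The quadratic parts of these problems are special, but their higher-order terms are arbitrary. Second, for an open set of quadratic parts and an open set of starting points, the dual iterates stay forever in a prescribed small neighborhood of such a multiplier, without converging, while the primal iterates converge linearly with a prescribed small ratio. In all examples the constraint Jacobian vanishes at the solution. The number of variables is large, and the sets of starting points are small.

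**Key words:** degenerate constraints, critical multiplier, Newton–Lagrange method, linearly constrained Lagrangian method, superlinear convergence.

**AMS subject classifications.** 49M15, 90C30, 90C55.

## 1 Introduction

This paper concerns Newtonian methods without dual stabilization, applied to problems with nonunique Lagrange multipliers. Izmailov and Kurennoy [4] proved local convergence of the augmented Lagrangian method and of the linearly constrained Lagrangian (LCL) method for problems with Lipschitzian derivatives. For the former method, extending [1], they need only the second-order sufficient optimality condition (SOSC). For the latter they also assume that the multiplier is unique.

The accepted reason for this difference is attraction to critical multipliers. Izmailov and Solodov [6, 7] gave arguments and numerical evidence that convergence of Newton-type dual iterates to a noncritical multiplier is exceptional, and that this is why primal convergence is slow on degenerate problems. The LCL method is treated in [8], and [9] is a survey. Local attraction was proved by Izmailov and Uskov [10] for quadratic problems, and in [5], following [3], for general equations. These theorems concern starting points near a critical multiplier. They leave open two global questions, which we pose for runs that have uniquely solvable subproblems and do not terminate finitely.

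1. Do the starting points leading to a noncritical multiplier at a degenerate solution always form a set of measure zero?
2. For generic degenerate problems having critical multipliers, does almost every run with convergent primal part approach the set of critical multipliers?

We answer both questions negatively, in Theorems 4.1 and 4.2 respectively.

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^2$ are differentiable near $0$. We assume that for some symmetric matrix $A$ and some symmetric bilinear mapping $B$,

$$\begin{gathered}f'(0)=0,\quad h(0)=0,\quad h'(0)=0,\\ f'(x)-Ax\ \text{ and }\ h'(x)-B[x,\cdot]\ \text{ are Lipschitz on }\{\|x\|\le t\}\text{ with constant }O(t)\text{ as }t\to0.\end{gathered} \tag{1.2}$$

The second line holds with $A=f''(0)$ and $B=h''(0)$ if the second derivatives are locally Lipschitz. Define symmetric matrices $B_\nu$ by $\langle B_\nu x,y\rangle=\langle\nu,B[x,y]\rangle$. Every $\lambda\in\mathbb R^2$ is a Lagrange multiplier associated with $\bar x=0$. It is *critical* if $A+B_\lambda$ is singular, and it satisfies SOSC if $A+B_\lambda$ is positive definite.

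Let $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$. Given $(x,\lambda)$, both methods compute a stationary point $x^+$ of a subproblem

$$\text{minimize } \phi(y)\quad\text{subject to } h(x)+h'(x)(y-x)=0, \tag{1.3}$$

with an associated multiplier $d$, and set $\lambda^+=\lambda+d$. For the LCL method [12, 2] with penalty parameter $c\ge0$,

$$\phi(y)=L(y,\lambda)+\frac c2\|h(y)\|^2 .$$

For the Newton–Lagrange (sequential quadratic programming) method,

$$\phi(y)=\Big\langle\frac{\partial L}{\partial x}(x,\lambda),y-x\Big\rangle+\frac12\langle H(y-x),y-x\rangle,$$

where $H$ is the Hessian of $L(\cdot,\lambda)$ at $x$, or a chosen element of the generalized Hessian. As usual in local analysis, remote stationary points are discarded: we require $\|x^+\|\le R$ for a fixed small $R>0$.

The construction starts from the constraint $pq=0$ with complex unknowns $p$ and $q$. For this constraint the iteration approximately doubles a small multiplier, and so drives it away from the noncritical multiplier $0$. In Section 2 we attach weakly coupled variables that record the directions of past dual steps, and we derive a limiting scheme. In Section 3 we use these variables as a delayed feedback that overcomes the doubling. Section 4 returns to the actual methods. Two ideas are borrowed from other areas. Chains of weak couplings produce high-order interactions, as in the perturbative gadgets of [11]. The choice of the feedback is an instance of stabilization by a stable controller [13].

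We identify $\mathbb C^N$ with $\mathbb R^{2N}$, with the inner product $\langle x,y\rangle=\operatorname{Re}x^*y$. In particular, multipliers and values of $h$ are complex numbers. We put $\omega=e^{2\pi i/3}$ and $\sigma=\operatorname{Im}\omega=\sqrt3/2$. Real and imaginary parts of polynomials are taken coefficientwise.

## 2 Weakly coupled quadratic constraints

A *loop* consists of an odd integer $m\ge3$ and real-linear functions $a_1,\dots,a_m:\mathbb C\to\mathbb C$. Given a finite family of loops, form a graph from cycles of the corresponding lengths that share one vertex, the root. The vertices of a cycle are numbered $0,1,\dots,m$, where both $0$ and $m$ denote the root. We omit the index of the loop from the notation.

Let $\varepsilon\in(0,1)$, and put $\tau=\varepsilon^{1/m}$ for each loop. For $\nu\in\mathbb C$, let $S(\nu)$ be the Hermitian matrix indexed by the vertices with

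$$S(\nu)_{j,j-1}=\tau a_j(\nu),\qquad S(\nu)_{j-1,j}=\tau\overline{a_j(\nu)},\qquad j=1,\dots,m,$$

and with all other entries zero. Let $P$ and $Q$ be complex vectors indexed by the vertices, with root components $p$ and $q$. Define the quadratic mapping $h_\varepsilon$ by

$$\langle\nu,h_\varepsilon(P,Q)\rangle=\langle\nu,pq\rangle+\tfrac12P^*S(\nu)P+\tfrac12Q^*S(\nu)Q .$$

If $e_0$ is the coordinate vector of the root, the gradient of this function of $(P,Q)$ is

$$\big(\nu\bar q\,e_0+S(\nu)P,\ \ \nu\bar p\,e_0+S(\nu)Q\big). \tag{2.1}$$

We use two models, each defining a bilinear mapping $\bar B$.

* **Model I.** Here $\rho=1$, $x=(P,Q)$, and $\frac12\bar B[x,x]=h_\varepsilon(P,Q)$.
* **Model II.** Here $\rho\in(0,1)$, $x=(\hat p,\hat q,P,Q)$ with $\hat p,\hat q\in\mathbb C$, and $\frac12\bar B[x,x]=\hat p\hat q+\sqrt\rho\,h_\varepsilon(P,Q)$.

We next introduce scaled coordinates. Suppose that $p\ne0$, and put $X=P/p$ and $Y=Q/\bar p$. Define $b$ by $Y_0=\varepsilon b$. For each loop define $u_j$ and $v_j$, $j=1,\dots,m-1$, by

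$$(X_j,Y_j)=(\tau^ju_j,\ \tau^{m-j}v_j)\ \text{ for even }j,\qquad (X_j,Y_j)=(\tau^{m-j}v_j,\ \tau^ju_j)\ \text{ for odd }j, \tag{2.2}$$

and set $u_0=v_m=1$. In Model I put $\eta=\varepsilon$. In Model II suppose also that $\hat p\neq0$, and put

$$w=|p|^2/|\hat p|^2,\qquad \eta=\sqrt\rho\,\varepsilon w,\qquad \hat b=\hat p\hat q/(\eta|\hat p|^2).$$

In both models put $\mu=\lambda/\eta$. The *state* $z$ of the pair $(x,\lambda)$ consists of $\mu$, $b$, all the $u_j$ and $v_j$, and, in Model II, of $\hat b$.

The mapping $\bar B$ is invariant under interchanging $P$ with $Q$ and $\hat p$ with $\hat q$. The *reversed state* is the state computed after this interchange. The methods will alternate between the two descriptions.

Define $F\in\mathbb C$ by

$$\langle\nu,F\rangle=\sum_{\rm loops}\sum_{j=1}^m\operatorname{Re}\big(\bar v_j\,a_j(\nu)\,u_{j-1}\big). \tag{2.3}$$

Put $\delta=-(b+F)$ in Model I and $\delta=-(\hat b+b+F)$ in Model II. If $\delta\ne0$, put $D=\delta/|\delta|$ and

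$$J=D\sum_{\rm loops}\big(a_m(D)u_{m-1}+\overline{a_1(D)}\,v_1\big). \tag{2.4}$$

The *limiting scheme* $z^+=\Psi(z)$ is given by

$$u_j^+=D^{(-1)^{j-1}}a_j(D)u_{j-1},\qquad v_j^+=D^{(-1)^j}\,\overline{a_{j+1}(D)}\,v_{j+1},\qquad \rho\mu^+=\mu+\delta, \tag{2.5}$$

together with

$$b^+=D^2\bar b-\mu+J\quad\text{in Model I}, \tag{2.6}$$

$$b^+=D^2\bar b+J,\qquad \rho\,\hat b^+=D^2\bar{\hat b}-\mu\quad\text{in Model II}. \tag{2.7}$$

The mapping $\Psi$ does not depend on $\varepsilon$, and it is smooth where $\delta\ne0$.

**Proposition 2.1** *Fix a family of loops, one of the two models, a compact set $\Omega$ of states on which $\delta\ne0$, and $\varepsilon_1>0$. Let $\varepsilon>0$ be small enough. Let $c\ge0$, and let $f$ and $h$ satisfy (1.2), where*

$$\|A-I\|+\|B-\bar B\|<\varepsilon^2\ \text{ in Model I},\qquad (A,B)=(I,\bar B)\ \text{ in Model II}. \tag{2.8}$$

*Then there exist $R>0$ and $r_0>0$ with the following property. Suppose that $(x,\lambda)$ has state $z\in\Omega$, that $\|x\|\le r_0\eta^3$, and, in Model II, that $w\le\varepsilon$. Then $\operatorname{rank}h'(x)=2$, and for either method subproblem (1.3) has exactly one stationary point $x^+$ with $\|x^+\|\le R$. The reversed state $z^+$ of $(x^+,\lambda^+)$ and its scale $\eta^+$ are well defined, and*

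$$\|z^+-\Psi(z)\|\le\varepsilon_1,\qquad \Big|\frac{\eta^+}{\eta}-\rho\Big|\le\varepsilon_1,\qquad \Big|\frac d\eta-\delta\Big|\le\varepsilon_1,\qquad \Big|\frac{\|x^+\|}{\eta\|x\|}-|\delta|\Big|\le\varepsilon_1. \tag{2.9}$$

*The same holds with the roles of the state and the reversed state exchanged.*

**Proof.** The last assertion follows by symmetry. The symbols $O$ and $o$ refer to $\varepsilon\to0$, uniformly in $z\in\Omega$ and $w\le\varepsilon$. On the ball of radius $\|x\|$, the remainders in (1.2) contribute at most $C\|x\|^2$ to first derivatives and $C\|x\|^3$ to $h$. We take $r_0$ so small that these bounds, and the corresponding bound for the penalty term, do not exceed $\eta^3\|x\|$ and $\eta^3\|x\|^2$. The estimates below are then independent of $f$, $h$ and $c$.

Let $\ell=|p|$ in Model I and $\ell=|\hat p|$ in Model II. Then $\|x\|=\ell(1+o(1))$, and (2.1) gives

$$\langle\bar B_\nu x,\bar B_{\nu'}x\rangle=\ell^2\big(\langle\nu,\nu'\rangle+o(1)|\nu||\nu'|\big). \tag{2.10}$$

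Edge $j$ of a loop contributes to $\langle\nu,h_\varepsilon\rangle/|p|^2$ the amount

$$\tau\operatorname{Re}\big(a_j(\nu)(\bar X_jX_{j-1}+\bar Y_jY_{j-1})\big).$$

By (2.2), one of the two products equals $\tau^{m-1}\bar v_ju_{j-1}$, and the other is $O(\tau^{m+1})$. Hence $h_\varepsilon=\varepsilon|p|^2(b+F+o(1))$, and in both models

$$\tfrac12\bar B[x,x]=-\eta\ell^2(\delta+o(1)). \tag{2.11}$$

We first solve the subproblem. By (2.8), $h'(x)=\bar B[x,\cdot]+O(\eta^2\ell)$. By (2.10), both singular values of $h'(x)$ are therefore $\ell(1+o(1))$. The constraint in (1.3) reads

$$h'(x)y=h'(x)x-h(x)=\tfrac12\bar B[x,x]+O(\eta^2\ell^2),$$

so it has a solution $\tilde y=O(\eta\ell)$. For both methods,

$$\phi'(y)=(I+\bar B_\lambda)y+O(\eta^2\|y\|+\eta^3\ell)\quad\text{for }\|y\|\le\|x\| .$$

Moreover, by (1.2) there is $R>0$, depending only on $f$, $h$ and $c$, such that $\phi$ is strongly convex with modulus $1/2$ on the ball of radius $R$. We may assume that $r_0\le R$.

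Let $x^+$ minimize $\phi$ over the feasible points of this ball. Strong convexity gives $\|x^+-\tilde y\|\le2\|\phi'(\tilde y)\|$, so $x^+=O(\eta\ell)$. Thus $x^+$ is interior to the ball, and it is the only stationary point of (1.3) there. Its multiplier is unique, and $d=O(\eta)$ because $(h'(x))^{\rm T}d=-\phi'(x^+)$. Consequently,

$$(I+\bar B_\lambda)x^++\bar B_dx=O(\eta^3\ell),\qquad \bar B[x,x^+]=\tfrac12\bar B[x,x]+O(\eta^2\ell^2). \tag{2.12}$$

Substitute $x^+$ from the first relation into the second. By (2.10) and (2.11), $d=\eta(\delta+o(1))$. For the rest of the proof let $D$ stand for $d/|d|$. This changes the right-hand sides of (2.4)–(2.7) only by $o(1)$. From (2.12),

$$x^+=-|d|\big(\bar B_Dx-\bar B_\lambda\bar B_Dx+O(\eta^2\ell)\big).$$

In Model I we have $\bar B_\lambda\bar B_Dx=(\lambda\bar Dp\,e_0,0)+o(\varepsilon\ell)$, and therefore

$$\begin{aligned}Q^+&=-|d|\,\bar p\,\big(De_0+S(D)Y+o(\varepsilon)\big),\\ P^+&=-|d|\,p\,\big(\varepsilon(D\bar b-\bar D\mu)e_0+S(D)X+o(\varepsilon)\big).\end{aligned} \tag{2.13}$$

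In particular, $q^+=-|d|\bar pD(1+o(1))\ne0$. The reversed state is read from $X^+=Q^+/q^+$ and $Y^+=P^+/\bar q^+$. Up to scalar factors $1+o(1)$, these vectors are the two brackets in (2.13) multiplied by $\bar D$ and by $D$, respectively.

At a vertex $j$ other than the root,

$$(S(D)X)_j=\tau\big(a_j(D)X_{j-1}+\overline{a_{j+1}(D)}X_{j+1}\big),$$

and similarly for $Y$. By (2.2), one summand gives the corresponding formula in (2.5), and the other is $O(\tau^2)$ after scaling. The errors $o(\varepsilon)$ are $o(1)$ after scaling, since all scales in (2.2) are at least $\varepsilon$. At the root, $D(S(D)X)_0=\varepsilon J$, which gives (2.6).

In Model II we have $\lambda=o(\varepsilon)$ and $\eta^2\ell=o(\varepsilon|p|)$. Hence (2.13) holds with an additional factor $\sqrt\rho$ and without the term containing $\mu$. Furthermore,

$$\hat q^+=-|d|\,\bar{\hat p}\,(D+o(1)),\qquad \hat p^+=-|d|\,\hat p\,\eta\,\big(D\bar{\hat b}-\bar D\mu+o(1)\big).$$

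It follows that $w^+=|q^+|^2/|\hat q^+|^2=\rho w(1+o(1))$, so $\eta^+=\rho\eta(1+o(1))$. We obtain (2.5) and (2.7) up to $o(1)$.

In both models $\|x^+\|=|d|\ell(1+o(1))$, and (2.9) follows. ∎

## 3 Attracting cycles of the limiting schemes

From now on a subscript $k$ denotes the iteration number. Along a trajectory of $\Psi$ put

$$G_k=D_k^2\bar F_k-J_k-F_{k+1}. \tag{3.1}$$

By (2.5), after a fixed number of steps all $u_j$ and $v_j$ are determined by finitely many preceding directions. From then on, $G_k$ is a fixed smooth function of $D_k,D_{k-1},\dots$, with finitely many arguments. It is the sum of the contributions of the individual loops.

Since $D^2\bar\delta=\delta$, the remaining equations of the scheme are equivalent to

$$\rho\mu_{k+1}=\mu_k+\delta_k,\qquad \rho(\delta_{k+1}-\mu_{k+1})=U_k. \tag{3.2}$$

Here $U_k=G_k$ in Model I. In Model II, with $\varphi=b+F$,

$$U_k=D_k^2\bar\varphi_k-\rho\varphi_{k+1},\qquad \varphi_{k+1}=D_k^2\bar\varphi_k-G_k. \tag{3.3}$$

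In Model I without loops, (3.2) gives $\mu_{k+2}=2\mu_{k+1}$. This is the doubling mentioned in Section 1.

We show next that near the sequence $D_k=\omega^k$ the function $G_k$ can be prescribed to first order, except for the six shortest delays. Let $s$ denote the delay operator, $(s\theta)_k=\theta_{k-1}$.

**Lemma 3.1** *For every $g\in\mathbb C$ there is a complex polynomial $\Gamma_0$ with the following property. For every complex polynomial $\Pi$ there is a finite family of loops such that, for $D_k=\omega^ke^{i\theta_k}$,*

$$G_k=\omega^k\big(g+(\Gamma(s)\theta)_k\big)+\text{terms of order at least two in }\theta,\qquad \Gamma=\Gamma_0+s^6\Pi. \tag{3.4}$$

**Proof.** We use loops in triples. A triple is specified by an odd $m\ge11$, a number $\gamma\in\mathbb C$, and residues $\kappa_1,\dots,\kappa_m$ modulo $3$. Its members are indexed by $t=0,1,2$, and have

$$a_l(\nu)=\operatorname{Im}\big(\omega^{-(t+l-1+\kappa_l)}\nu\big),$$

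except that $a_m$ is multiplied by $\gamma$. There are two kinds of triples.

* In a *source* triple, $m=11$, $\kappa_1=\kappa_2=2$, and all other $\kappa_l$ equal $1$.
* In a *feedback* triple with delay $r\ge6$, we take $m\ge r+5$, $\kappa_1=\kappa_2=2$, $\kappa_{m-r}=0$, and all other $\kappa_l$ equal to $1$.

Multiply all directions by $\omega$ and replace $t$ by $t+1$. By (2.5), this multiplies $u_j$ for odd $j$ and $v_j$ for even $j$ by $\omega$, and leaves the others unchanged. Hence the contributions of a triple to $F$, $J$ and $G$ are multiplied by $\omega$. Each triple therefore has an expansion of the form (3.4), with coefficients independent of $k$.

Fix a loop and a time $k$. For $1\le j\le m$, call the $j$th summand of $F_k$ in (2.3) *term $j$*. Call the two summands of $J_{k-1}$ in (2.4) *term $m+1$* and *term $0$*, respectively. By (2.5), the dependence of term $j$ on the directions consists of unimodular factors and of the factors

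$$a_l(D_{k-|j-l|}),\qquad 1\le l\le m,\quad l\ne j,$$

or their conjugates. Put $\alpha=k-t-j+1$ modulo $3$. At $\theta=0$, and for $\gamma\ne0$, factor $l$ vanishes exactly when

$$\kappa_l\equiv\alpha\quad(l<j),\qquad\qquad \kappa_l\equiv\alpha+l-j\quad(l>j).$$

There are four cases.

(a) If $j\le m-6$, then two of the last six factors vanish, since $\kappa_l=1$ for all six.

(b) If $j\ge m-5$ and $\alpha\ne0$, then two of the first four factors vanish, since $(\kappa_1,\dots,\kappa_4)=(2,2,1,1)$.

(c) If $m-5\le j\le m-1$ and $\alpha=0$, then factor $j+1$ vanishes. In a feedback loop, factor $m-r$ vanishes as well.

(d) If $j\in\{m,m+1\}$ and $\alpha=0$, then no factor vanishes in a source loop, and only factor $m-r$ vanishes in a feedback loop.

Thus only case (d) contributes to the value of a source triple at $\theta=0$, and only case (d) contributes to the first-order expansion of a feedback triple.

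For each $k$, case (d) selects the same loop of the triple in $F_k$ and in $J_k$, namely $t\equiv k-m+1$. For this loop $a_m(\nu)=\gamma\langle i\omega^{k+1},\nu\rangle$. Let $\xi_k$ be $\gamma$ times its variable $u_{m-1}$ at time $k$. To the order just indicated, the triple contributes

$$F_k=i\omega^{k+1}\operatorname{Re}\xi_k,\qquad J_k=-\sigma\omega^k\xi_k .$$

Since $-i\bar\omega=i/2-\sigma$, its contribution to (3.1) is

$$\omega^k\Big(-\sigma\operatorname{Re}\xi_{k+1}+i\big(\tfrac12\operatorname{Re}\xi_k+\tfrac12\operatorname{Re}\xi_{k+1}+\sigma\operatorname{Im}\xi_k\big)\Big). \tag{3.5}$$

For a source triple at $\theta=0$, $\xi_k$ is $\gamma$ times a nonzero constant independent of $k$. By (3.5), we can choose $\gamma$ so that the contribution is $\omega^kg$. Fix this triple, and let $\Gamma_0$ describe its first-order terms.

For a feedback triple, the vanishing factor in case (d) is $\sin\theta_{k-r}$. To first order, $\xi_k$ is therefore $\gamma\theta_{k-r}$ times a nonzero constant. Using finitely many feedback triples, we can make the sum of their sequences $\xi$ equal to $(\Xi_1(s)+i\Xi_2(s))\theta$ for any real polynomials $\Xi_1,\Xi_2$ divisible by $s^6$. Take

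$$\Xi_1=-\sigma^{-1}s^7\operatorname{Re}\Pi,\qquad \Xi_2=\sigma^{-1}\big(s^6\operatorname{Im}\Pi-\tfrac12(1+s^{-1})\Xi_1\big).$$

By (3.5), these triples add $s^6\Pi$ to $\Gamma_0$ and do not change $g$. ∎

We call a cycle of $\Psi$ *attracting* if all solutions of the linearized scheme along it tend to zero exponentially.

**Proposition 3.1** *For Model I, and for Model II with any $\rho\in(0,1)$, there is a finite family of loops for which $\Psi$ has an attracting cycle of period three with*

$$\delta_k=\omega^k,\qquad \mu_k=\frac{\omega^k}{\rho\omega-1}. \tag{3.6}$$

**Proof.** The sequences (3.6) satisfy (3.2) with $U_k=\omega^kU_*$, where $U_*=\rho\omega(1-1/(\rho\omega-1))$. In Model I take $g=U_*$. In Model II the real-linear equation $\bar\varphi_*-\rho\omega\varphi_*=U_*$ has a solution because $\rho<1$. Take $\varphi_k=\omega^k\varphi_*$ and $g=\bar\varphi_*-\omega\varphi_*$, so that (3.3) holds. For every $\Pi$, the loops of Lemma 3.1 then give a cycle satisfying (3.6). It remains to choose $\Pi$.

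Consider a solution of the linearized scheme. Write the variations of $\delta_k$, $\mu_k$ and $U_k$ as $\omega^k\Delta_k$, $\omega^k\Lambda_k$ and $\omega^kW_k$. The variation of the argument of $D_k$ is $\theta_k=\operatorname{Im}\Delta_k$. All identities between sequences below hold for large $k$.

Put $\zeta=s/\rho$. From (3.2), $\Lambda=\bar\omega\zeta(\Lambda+\Delta)$ and $\Delta-\Lambda=\bar\omega\zeta W$. Hence

$$(1-2\bar\omega\zeta)\Delta=\bar\omega\zeta(1-\bar\omega\zeta)W. \tag{3.7}$$

Apply $1-2\omega\zeta$ and take imaginary parts. This gives

$$(1+2\zeta+4\zeta^2)\theta=\operatorname{Im}(N\zeta\,\omega W), \tag{3.8}$$

where $N=\omega(1-2\omega\zeta)(1-\bar\omega\zeta)=N_1+iN_2$ and

$$N_1=-\tfrac12(1+2\zeta^2),\qquad N_2=\sigma(1+2\zeta+2\zeta^2).$$

*Model I.* Here $\zeta=s$ and $W=\Gamma\theta$. Write $\omega\Gamma=K_1+iK_2$ with real polynomials $K_1,K_2$. Then (3.8) becomes $\chi(s)\theta=0$, where

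$$\chi=1+2s+4s^2-s(N_2K_1+N_1K_2).$$

By varying $\Pi$ we can add arbitrary real polynomial multiples of $s^6$ to $K_1$ and $K_2$ independently. Since $N_1$ and $N_2$ are coprime, we can add any real polynomial multiple of $s^7$ to $\chi$. As $\chi(0)=1$, Lemma 5.1 in the Appendix gives $\Pi$ for which $\chi$ has no zeros in the closed unit disc. For this choice $\theta$ decays exponentially, and so does $W$.

*Model II.* Write the variation of $\varphi_k$ as $\omega^{k+1}V_k$, and let $V'$ and $V''$ be the real and imaginary parts of $V$. Put $\omega(2i\bar\varphi_*-\Gamma)=K_1+iK_2$ with real polynomials $K_1,K_2$. Linearizing (3.3), we obtain

$$V_{k+1}=\bar V_k+\big((K_1+iK_2)\theta\big)_k,\qquad \omega W_k=2i\omega\bar\varphi_*\theta_k+\bar V_k-\rho V_{k+1}.$$

The first equation says that

$$(1-s)V'=sK_1\theta,\qquad (1+s)V''=sK_2\theta. \tag{3.9}$$

Substituting the second into (3.8) gives

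$$M\theta=(\zeta-1)N_2V'-(\zeta+1)N_1V'', \tag{3.10}$$

where $M=1+2\zeta+4\zeta^2-\zeta\operatorname{Im}(2i\omega\bar\varphi_*N)$. Hence $\chi(s)\theta=0$ with

$$\chi=(1-s^2)M-s\big((1+s)(\zeta-1)N_2K_1-(1-s)(\zeta+1)N_1K_2\big).$$

As polynomials in $s$, the factors multiplying $K_1$ and $K_2$ inside the bracket have the zeros

$$-1,\ \ \rho,\ \ \rho(-1\pm i)/2\qquad\text{and}\qquad 1,\ \ -\rho,\ \ \pm i\rho/\sqrt2,$$

respectively. They are coprime because $0<\rho<1$. Again $\chi(0)=1$, and we can choose $\Pi$ as before so that $\theta$ decays exponentially.

By (3.9), up to exponentially decaying terms, $V'_k=C'$ and $V''_k=C''(-1)^k$ for some constants $C'$ and $C''$. In (3.10) these two sequences are multiplied by the value of $(\zeta-1)N_2$ at $\zeta=1/\rho$ and by the value of $(\zeta+1)N_1$ at $\zeta=-1/\rho$. Both values are nonzero, so $C'=C''=0$. Thus $V$ and $W$ decay exponentially.

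*Both models.* By (3.7), $\Delta_k=C(2\bar\omega/\rho)^k$ up to an exponentially decaying term. Since $\operatorname{Im}\Delta_k=\theta_k\to0$ and $\omega$ is not real, $C=0$. Hence $\Delta$ and $\Lambda=\Delta-\bar\omega\zeta W$ decay exponentially. The variations of $u_j$, $v_j$ and $F$ are linear combinations of finitely many preceding values of $\theta$, with periodic coefficients, so they decay too. The remaining components of the state are $b=-\delta-F$ in Model I, and $b=\varphi-F$, $\hat b=-\delta-\varphi$ in Model II. Therefore the cycle is attracting. ∎

## 4 Attraction to noncritical multipliers

We can now state the main results. In both, "either method" means the Newton–Lagrange method, or the LCL method with the given penalty parameter $c$.

**Theorem 4.1** *For every $\bar\rho\in(0,1)$ there exist $n$ and a symmetric bilinear mapping $\bar B:\mathbb R^n\times\mathbb R^n\to\mathbb R^2$ with the following properties. Let $f$ and $h$ satisfy (1.2) with $A=I$ and $B=\bar B$, and let $c\ge0$.*

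*(a) Every multiplier with $\|\lambda\|\le1/2$ satisfies SOSC, and every ray issuing from $0\in\mathbb R^2$ contains a critical multiplier.*

*(b) There exist $R>0$ and an open set $\mathcal U\subset\mathbb R^n\times\mathbb R^2$, with $(0,0)$ in its closure, such that from every $(x^0,\lambda^0)\in\mathcal U$ either method generates a unique sequence with $\|x^k\|\le R$. For all $k$ it holds that $\operatorname{rank}h'(x^k)=2$ and*

$$\|\lambda^{k+1}\|\le\bar\rho\|\lambda^k\|,\qquad 0<\|x^{k+1}\|\le2\|\lambda^k\|\,\|x^k\|. \tag{4.1}$$

*In particular, $\{\lambda^k\}$ converges to the noncritical multiplier $0$, and $\{x^k\}$ converges to $0$ superlinearly.*

**Theorem 4.2** *There exists $n$ such that for every $\bar\varepsilon\in(0,1/4]$ there is a nonempty open set of pairs $(A,B)$ with the following properties. Let $f$ and $h$ satisfy (1.2) with such a pair, and let $c\ge0$.*

*Then assertion (a) of Theorem 4.1 holds. Moreover, there exist $R>0$ and a nonempty open set $\mathcal U\subset\mathbb R^n\times\mathbb R^2$ such that from every $(x^0,\lambda^0)\in\mathcal U$ either method generates a unique sequence with $\|x^k\|\le R$. For all $k$ it holds that $\operatorname{rank}h'(x^k)=2$ and*

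$$\|\lambda^k\|\le\bar\varepsilon,\qquad 0<\|x^{k+1}\|\le\bar\varepsilon\|x^k\|. \tag{4.2}$$

*The sequence $\{\lambda^k\}$ does not converge, and it stays at distance at least $1/4$ from all critical multipliers.*

**Proof of Theorems 4.1 and 4.2.** For Theorem 4.1 use Model II with $\rho=\bar\rho/2$. For Theorem 4.2 use Model I and the open set of pairs given by (2.8). Take the loops and the cycle $z_0,z_1,z_2$ from Proposition 3.1. This fixes $n$.

Let $\Omega$ be a small compact neighborhood of the cycle. By (3.6), on $\Omega$ the numbers $|\delta|$ and $|\mu|$ are as close as we wish to $1$ and $(1+\rho+\rho^2)^{-1/2}$, respectively. Lemma 5.2 in the Appendix gives open sets $\Omega_j\subset\Omega$ containing $z_j$, and $\varepsilon_1>0$, such that all points within distance $\varepsilon_1$ of $\Psi(\Omega_j)$ belong to $\Omega_{j+1}$. Indices are taken modulo $3$. We may decrease $\varepsilon_1$ freely.

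Apply Proposition 2.1 with a sufficiently small $\varepsilon$. Let $\mathcal U$ consist of the pairs $(x,\lambda)$ whose state is defined and belongs to $\Omega_0$, which satisfy $\|x\|<r_0\eta^3$, and which in Model II also satisfy $w<\varepsilon$. This set is open. It is nonempty because the state, the norm of $x$, and $w$ can be prescribed independently. In Model II, letting $w\to0$ shows that its closure contains $(0,0)$.

If $\Omega$ and $\varepsilon_1$ are small, (2.9) gives

$$\rho\eta/2\le\eta^+\le\eta,\qquad 0<\|x^+\|\le2\eta\|x\|;$$

recall that $\eta^+=\eta$ in Model I. Since $\eta\le\varepsilon$, the conditions $\|x\|<r_0\eta^3$ and $w<\varepsilon$ pass to the next iterate provided $2\varepsilon\le(\rho/2)^3$. By induction, Proposition 2.1 applies at every iteration. The state of $(x^k,\lambda^k)$, reversed when $k$ is odd, belongs to $\Omega_k$.

In Model II, (2.9) shows that the ratios

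$$\frac{\|\lambda^{k+1}\|}{\|\lambda^k\|}\qquad\text{and}\qquad\frac{\|x^{k+1}\|}{\|\lambda^k\|\,\|x^k\|}$$

are uniformly as close as we wish to $\rho<\bar\rho$ and to $(1+\rho+\rho^2)^{1/2}<2$. This proves (4.1).

In Model I we obtain $\|\lambda^k\|\le\varepsilon$, $\|x^{k+1}\|\le2\varepsilon\|x^k\|$, and $\|\lambda^{k+1}-\lambda^k\|\ge\varepsilon/2$. For $\varepsilon\le\bar\varepsilon/2$ this proves (4.2), and also shows that the dual sequence does not converge.

It remains to prove (a). If the matrices $S(\nu)$ are deleted from (2.1), the smallest eigenvalue of $\bar B_\lambda$ becomes $-|\lambda|$. Hence the smallest eigenvalue of $A+B_\lambda$ is $1-|\lambda|+o(1)$ as $\varepsilon\to0$, uniformly for $|\lambda|\le2$. For small $\varepsilon$ it is positive when $|\lambda|\le1/2$ and negative when $|\lambda|=2$. By continuity it vanishes somewhere on every ray. ∎

**Remark 4.1** The state and $\eta$ do not change when $x$ is multiplied by a positive number. Hence, in both theorems, $\mathcal U$ contains the product of a truncated open cone of primal points with vertex $0$ and a disc of multipliers. The behavior described thus persists, with positive density, for primal starting points arbitrarily close to the solution. Translating the solution into the interior of the nonnegative orthant gives examples in the format with simple bounds used for the LCL method in [4].

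**Remark 4.2** The convergence in Theorem 4.1 is not covered by the framework for nonisolated solutions in [4, Section 4]. That framework requires the step to be at most a constant times the distance to the primal-dual solution set. Here this distance is at most $\|x^k\|=O(\eta^3)$, whereas the dual step is of order $\eta$.

**Remark 4.3** The theorems do not contradict the local results of [5, 10], and they say nothing about the relative sizes of the different domains of attraction. We do not know whether dual convergence to a noncritical multiplier, from an open set of starting points, can hold for an open set of pairs $(A,B)$. The construction uses rotation of the dual step in the plane, and gives no result for a single degenerate constraint.

## 5 Appendix

The following two facts are standard. We include their short proofs.

**Lemma 5.1** *Let $\chi_0$ be a real polynomial with $\chi_0(0)=1$, and let $r\ge1$ be an integer. Then there is a real polynomial $\chi$ without zeros in the closed unit disc such that $\chi-\chi_0$ is divisible by $s^r$.*

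**Proof.** Let $\pi$ be the Taylor polynomial of degree $r-1$ of $\log\chi_0$ at $0$. The entire function $e^{\pi(s)}$ has real coefficients, has no zeros, and agrees with $\chi_0$ modulo $s^r$. Its Taylor polynomials converge uniformly on the closed unit disc, so any of them of sufficiently high degree will do. ∎

**Lemma 5.2** *Let $z_0,z_1,z_2$ be an attracting cycle of a mapping $\Psi$ that is smooth near these points. Then there exist arbitrarily small open neighborhoods $\Omega_j$ of $z_j$ and $\varepsilon_1>0$ such that all points within distance $\varepsilon_1$ of $\Psi(\Omega_j)$ belong to $\Omega_{j+1}$.*

**Proof.** For a vector $y$, let $y_0=y,y_1,y_2,\dots$ be the solution of the linearized scheme started at $z_j$. For $a<1$ close enough to $1$, the formula $\|y\|_j=\sum_{k\ge0}a^{-k}\|y_k\|$ defines a norm, and $\|\Psi'(z_j)y\|_{j+1}\le a\|y\|_j$.

Let $\Omega_j=\{z\mid\|z-z_j\|_j<t\}$. For small $t>0$, every $z\in\Omega_j$ satisfies $\|\Psi(z)-z_{j+1}\|_{j+1}\le(1+a)t/2$. Since $(1+a)/2<1$, the assertion follows. ∎
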